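# The Limits of Smoothing in Distribution to Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliva, Póczos and Schneider (2013) predict an output density by averaging the training outputs whose input samples resemble the query sample. We determine the best worst-case $L_2$ risk of this method, up to logarithmic factors, over every way of scoring the resemblance of two samples and all nonnegative normalized weights that are monotone in the score. We assume Lipschitz input densities, a doubling input measure, a Hölder map and Sobolev outputs, with the number $M$ of training pairs polynomially related to the input sample size $n$. The lower bound holds even if an oracle picks the weights and the series cutoff, and a kernel smoother attains it. The rate has an intermediate phase in which the doubling dimension $d$ acts like $2d$. It ends in a floor that further training pairs cannot lower, although other estimators pass this floor when $M$ is a large enough power of $n$.

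## 1. Introduction

In ordinary nonparametric regression, local averaging attains the minimax rate for Hölder functions of exponent at most one. If the covariates are distributions known only through samples, however, the neighbors of a query must themselves be inferred. The risk then depends on how samples are compared.

Oliva et al. (2013) compare them by the $L_1$ distance between kernel density estimates. Take $M$ training pairs, $n$ points per input and $m\asymp n$ points per output. Their risk bound is of order

$$\Big(M^{-\frac{\beta}{\beta+d}}+n^{-\frac{\beta}{(k+2)(\beta+d+1)}}\Big)^{\frac{1}{1+\sigma^{-1}}}.\tag{1}$$

Here $\beta$ is the Hölder exponent, $d$ is the doubling dimension, $k$ is the dimension of the input points, and $\sigma^{-1}$ measures the roughness of the outputs. They remark that other distances and density estimators could be used, and they leave lower bounds open. We ask how much can be gained by the best such substitution.

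Write $\rho_d(M,m)=M^{-\beta/d}+(Mm)^{-\beta/(2\beta+d)}$. Under the assumptions of Section 6.1, which relate $M$ and $n$ polynomially and leave $m$ free, the optimal risk is, up to logarithms,

$$\Big(\rho_d(M,m)+\rho_{2d}\big(Mn^{\frac d{k+2}},m\big)+n^{-\frac{2\beta}{k+4}}\Big)^{\frac{2}{2+\sigma^{-1}}}.\tag{2}$$

We make three contributions. First, we prove that (2) is a lower bound for every average of series estimates whose nonnegative weights are monotone in a score between each training sample and the query sample. The score is an arbitrary measurable function, and the weights may be chosen after seeing the correct answer. Second, we give a dissimilarity with which the kernel smoother attains (2). This improves (1) by a power of $n$. Lastly, we show that the last term of (2) is a limit of smoothing and not of the model: for large polynomial $M$, another estimator reaches the exponent $1/2$ in place of $2/(k+4)$.

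## 2. Model

Let $\mathcal I$ be a class of densities on $[0,1]^k$, let $\mathcal O$ be a class of densities on $[0,1]^l$, and let $f:\mathcal I\to\mathcal O$ be unknown. We identify a distribution $P$ with its density $p$.

The inputs $P_0,\dots,P_M$ are drawn independently from an unknown measure $\mathcal P$ on $\mathcal I$. We observe a sample $\mathcal X_i$ of $n$ points from $P_i$ for $0\le i\le M$, and a sample $\mathcal Y_i$ of $m$ points from $f(P_i)$ for $1\le i\le M$. Given the inputs, all points are independent. The risk of an estimator $\hat q$ is $\mathbb E\|\hat q-f(p_0)\|_2$.

## 3. Related Work

The estimator of Oliva et al. extends one of Póczos et al. (2013) for real responses, where optimality is also left open. Szabó et al. (2016) and Bachoc et al. (2023) study kernel ridge regression on distributions under Hilbert space assumptions. Its weights are signed and depend on all the inputs, so it lies outside our class. Vandaele et al. (2021) study when noise destroys Euclidean neighbor relations. We know of no earlier lower bound for this model that covers all pairwise scores.

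The closest results concern testing. The rate $n^{-2/(k+4)}$ is the separation rate for Lipschitz densities (Ingster, 1987; Arias-Castro et al., 2018). Canonne et al. (2022) and Kania et al. (2025) found three regimes in tolerant $L_1$ testing, including a square-root regime. Our Lemma 1 is a version of that phenomenon. Gerber & Polyanskiy (2022) show that large labelled samples allow classification below the two-sample testing rate, which is the effect behind Proposition 11.

Testing lower bounds do not by themselves give our result. A smoother may use only the top $1/M$ of a score's distribution, its comparisons are dependent, and the hard pairs must fit together into one doubling measure. We use moment matching, as in Lepski et al. (1999), and forward and reverse hypercontractivity (Ahlswede & Gács, 1976; Mossel et al., 2013). Showing that no fixed event detects a hidden structure is the approach of statistical query lower bounds (Feldman et al., 2017).

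## 4. Smoothers for the Output Density

Let $\{\varphi_\alpha\}_{\alpha\in\mathbb Z^l}$ be the real tensor trigonometric basis, with positive indices denoting cosines. Write $a_\alpha(q)=\langle q,\varphi_\alpha\rangle$. For fixed $\nu_i,\sigma_i>0$, put

$$\kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\sigma_i},\qquad \sigma^{-1}=\sum_{i=1}^l\sigma_i^{-1},\qquad \mu=\frac2{2+\sigma^{-1}}.$$

The set $\mathcal A_t=\{\alpha:\kappa_\alpha\le t\}$ has $O(t^{\sigma^{-1}})$ elements for $t\ge1$. The series estimate of the $i$th output is $\tilde q_i=\sum_{\alpha\in\mathcal A_t}\hat a_{i\alpha}\varphi_\alpha$, where $\hat a_{i\alpha}$ is the mean of $\varphi_\alpha$ over $\mathcal Y_i$.

A *score* is a measurable real function $S$ of two input samples. It may depend on $M,n,m$. Rank the training pairs by decreasing $S(\mathcal X_i,\mathcal X_0)$, breaking ties by independent uniform variables, and let $(i)$ be the pair of rank $i$. A *smoother based on $S$* is an estimator

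$$\hat q=\sum_{i=1}^MW_i\,\tilde q_{(i)},\qquad W_1\ge\dots\ge W_M\ge0,\qquad\sum_iW_i\in\{0,1\}.\tag{3}$$

Taking $S=K(D(\tilde P_i,\tilde P_0)/h)$ gives the estimator of Oliva et al. with any density estimates $\tilde P_i$, distance $D$, kernel $K\ge0$ and bandwidth $h$. Nearest neighbor rules and softmax weights also have the form (3).

Our lower bound concerns the *oracle loss*

$$\mathcal L(S)=\inf_{W,t}\|\hat q-f(p_0)\|_2,$$

where the infimum is taken separately for each realization of the data. It therefore covers every data-driven choice of $W$ and $t$ in (3).

## 5. A Dissimilarity for Input Samples

Let $\lambda=\log n$. Split each of two input samples into $\lceil\lambda^2\rceil$ blocks, each made of two halves of size $n'=\lfloor n/(2\lceil\lambda^2\rceil)\rfloor$. Choose powers of two $b_0,b_1$ and a level $B$ with

$$b_0\asymp n'^{-1/(k+2)},\qquad b_1\asymp n'^{-2/(k+4)},\qquad B=\lambda b_0.$$

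Within a block, let $\hat g_0$ and $\hat g_1$ be the differences between the histograms of the two first halves, on cubes of side $b_0$ and $b_1$ respectively. With $[\cdot]_B$ denoting truncation to $[-B,B]$, set

$$\hat w=[\hat g_0]_B+\hat g_1-\hat g_0.$$

Let $T$ be the corresponding difference between the means of $\hat w$ over the two second halves. The dissimilarity $D$ is the positive part of the median of $T$ over the blocks. It need not be a metric.

## 6. $L_2$ Risk Analysis

### 6.1. Assumptions

- ($\mathfrak A_1$) *Hölder map.* For some $0<\beta\le1$ and all $p,p'\in\mathcal I$,
$$\sup_\alpha|a_\alpha(f(p))-a_\alpha(f(p'))|\le L\|p-p'\|_1^\beta.$$
- ($\mathfrak A_2$) *Input and output classes.* $\mathcal I$ consists of the $L_0$-Lipschitz densities. $\mathcal O$ consists of the densities with $\sum_\alpha\kappa_\alpha^2a_\alpha^2<\bar A$.
- ($\mathfrak A_3$) *Doubling measure.* Let $\Phi_P(\delta)$ be the $\mathcal P$-mass of the closed $L_1$ ball of radius $\delta$ about $P$. For $P$ in the support, $\delta>0$ and $0<\epsilon<1$,
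$$\Phi_P(\delta)\le(c_0/\epsilon)^d\,\Phi_P(\epsilon\delta).$$
Here $d>0$ is real. For the lower bounds, $c_0$ must exceed a constant depending only on $d$.
- ($\mathfrak A_4$) *Sample sizes.* For a fixed $\Gamma\ge1$, we have $n^{1/\Gamma}\le M\le n^\Gamma$. The size $m\ge1$ is arbitrary.

Throughout, $n$ is large, and $c,C>0$ depend only on the fixed positive parameters above. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the densities, scores and sets involved. Define

$$\varepsilon(\delta)=\delta+\sqrt{\delta\,n^{-1/(k+2)}}+n^{-2/(k+4)},$$

$$R=\min_{1\le j\le M}\Big\{\varepsilon\big((j/M)^{1/d}\big)^\beta+(jm)^{-1/2}\Big\}.\tag{4}$$

Balance $(jm)^{-1/2}$ against each of the two terms that increase with $j$. Taking the smaller balancing point, or $1$ if that point is below $1$, shows that $R^\mu$ has the order (2). In particular, $n^{-1}\le R\le n^{-c}$.

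### 6.2. Lemmas

The proofs of all lemmas are in the Appendix. The first lemma describes the dissimilarity of Section 5.

**Lemma 1** Let $D$ be computed from independent samples from $p,p'\in\mathcal I$, and let $\Delta=\|p-p'\|_1$. Outside an event of negligible probability,

$$D\le C(B\Delta+b_1^2),\qquad\Delta\le C(\sqrt D+D/B+b_1).$$

The second controls the probability of an event, even a rare one, given many weak hidden variables.

**Lemma 2** Let $(\tau_u,Z_u)$ be finitely many independent pairs. Suppose each pair has a density in $[1-\eta,1+\eta]$ with respect to the product of its marginals, where $\eta\le1/8$. For an event $A$ determined by $Z$, put $G=\mathbb P(A\mid\tau)$. Then $\mathbb E(G-2\mathbb EG)_+$ and $\mathbb E(\mathbb EG-2G)_+$ are both at most $2^{-1/(4\eta)}$.

The third shows that an oracle cannot use output noise to cancel bias.

**Lemma 3** Let $0<\gamma\le n^{-c}$. There are $q_+,q_-\in\mathcal O$, with coefficients differing by at most $2\gamma$, for which the following holds. Let $s_0,\dots,s_M$ be signs such that, for each $1\le j\le M$,

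$$\gamma\le(jm)^{-1/2}\quad\text{or}\quad\#\{1\le i\le j:s_i\ne s_0\}\ge j\lambda^{-3}.$$

Draw the output sample of rank $i$ from $q_{s_i}$, independently for each $i$. Then, with probability at least $c$, every estimator (3) satisfies $\|\hat q-q_{s_0}\|_2\ge c\lambda^{-4}\gamma^\mu$.

### 6.3. Upper bound

Let $j$ attain (4), and set $\delta=(\lambda^2j/M)^{1/d}$, which tends to zero. Use weights proportional to $(1-D(\mathcal X_i,\mathcal X_0)/h)_+$, where $h=2C(B\delta+b_1^2)$ and $C$ comes from Lemma 1. If all these numbers vanish, use zero weights.

Since $\mathcal I$ has diameter at most $2$, assumption $\mathfrak A_3$ gives $\Phi_{P_0}(\delta)\ge c\delta^d$. By Chernoff's bound and Lemma 1, two things hold outside a negligible event:

- At least $2j$ training inputs have kernel value at least $1/2$. Hence $\sum_iW_i^2\le\max_iW_i\le1/j$.
- Every input with positive weight is within $\lambda^C\varepsilon(\delta)$ of $P_0$.

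Given the inputs and their samples, each estimated coefficient then has bias at most $\lambda^CR$ and variance at most $C/(jm)\le CR^2$. On the exceptional event the coefficients remain bounded. Parseval's identity gives

$$\mathbb E\|\hat q-f(p_0)\|_2^2\le\lambda^Ct^{\sigma^{-1}}R^2+\bar A\,t^{-2}.\tag{5}$$

Taking $t=R^{-\mu}$ proves the upper bound.

**Theorem 4** Under $\mathfrak A_1$–$\mathfrak A_4$, this kernel smoother has risk at most $(\log n)^CR^\mu$.

### 6.4. Lower bound

Let $J$ be the least positive integer with $\varepsilon((J/M)^{1/d})^\beta\ge(Jm)^{-1/2}$. Then $J\le M$. Put $\delta_*=(J/M)^{1/d}$ and $x_*=J/(M\lambda^4)$. By (4),

$$R\le2\varepsilon(\delta_*)^\beta,\qquad R\le2(jm)^{-1/2}\quad\text{for }j<J.\tag{6}$$

We will give each input a sign that determines its output. Averages of fewer than $J$ outputs will be too noisy, and longer averages will mix the signs.

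A *design* is a random finite family of signed densities in $\mathcal I$, called atoms. Let $\mathcal P$ be uniform on the atoms, and draw the query from $\mathcal P$. From now on, a training input sample includes its tie-breaking variable.

Let $G_s(A)$ be the probability, given the design, that a fresh input has sign $s$ and its sample lies in $A$. Each design will come with a $\sigma$-field $\mathcal G$ for which $\mathcal X_0$ is measurable. Put

$$\bar G(A)=\mathbb E[G_+(A)+G_-(A)\mid\mathcal G].$$

For random variables in $[0,1]$, write $G\approx G'$ if each is at most $C$ times the other, plus $Cx_*/\lambda$, plus a nonnegative remainder of negligible mean. This relation is transitive and is preserved by averaging. We need two properties.

- **(D1)** With probability $1-o(1)$, the measure $\mathcal P$ satisfies $\mathfrak A_3$, and atoms of opposite sign are at least $\lambda^{-C}\varepsilon(\delta_*)$ apart.
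- **(D2)** $G_s(A)\approx\bar G(A)$ for both signs and every $\mathcal G$-measurable choice of $A$.

We give one design for each term of $\varepsilon(\delta_*)$, to be used when that term is the largest.

#### 6.4.1. Building blocks

Fix a nonzero Lipschitz function $\phi$ on $[0,1]^k$, with $|\phi|\le1$, that vanishes on the boundary and is odd under reflection of the first coordinate about $1/2$.

*The right half of the cube.* Place $d'=\lfloor d\rfloor+1$ disjoint, equally scaled small copies of $\phi$ there. Combine them with the coefficient vectors

$$\sum_{i=1}^I2^{-id'/d}e_i,\qquad e_i\in\{0,1\}^{d'}.$$

This gives $V=2^{Id'}$ functions $\psi_v$. Take the least $I$ with $V\ge\lambda^3/x_*$.

Since $2^{-d'/d}<1/2$, vectors whose digits first differ at $i$ are at distance of order $2^{-id'/d}$. A ball of radius $\delta$ in coefficient space thus holds a fraction of order $\min\{1,\max(\delta^d,1/V)\}$ of the vectors. Hence the uniform measure on the $\psi_v$ is doubling with dimension $d$ and a constant depending only on $d$. The $\psi_v$ are separated by $\delta_0=cV^{-1/d}\ge\lambda^{-C}\delta_*$.

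By Bernstein's inequality, a sum $G\le1$ of independent terms in $[0,1/V]$ satisfies $|G-\mathbb EG|\le\frac12\mathbb EG+\lambda^2/V$ outside a negligible event. For such sums, therefore,

$$G\approx\mathbb EG.\tag{7}$$

*The left half of the cube.* Divide it into cells $u$ of side $b$, where $1/b$ is even and $n^{-1}\le b\le n^{-1/(k+2)}\lambda^{-3}$. Let $\phi_u$ be the copy of $\phi$ on cell $u$, with unchanged height. For $\xi_u\in[-1,1]$, put

$$F_\xi=a\sum_u\xi_u\phi_u,\qquad a=cb.$$

With small enough constants, $1+\psi+F_\xi\in\mathcal I$ for every $\psi\in\{0,\psi_1,\dots,\psi_V\}$.

The *skeleton* of a sample records the cell of each point in the left half and the position of each point in the right half. Its law does not depend on $\xi$. Given the skeleton, let $Z_u$ list the rescaled positions of the $N_u$ points in cell $u$. These lists are independent, with densities $\ell_{\xi_u}$, where

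$$\ell_z(Z_u)=\prod_{y\in Z_u}(1+az\phi(y)).$$

Call a skeleton *typical* if every $N_u\le\bar N=\lambda^2\max(1,nb^k)$. Note that $a^2\bar N\le\lambda^{-6}$. Given a typical skeleton, call $Z_u$ *typical* if $|\sum_{y\in Z_u}\phi(y)|\le2\lambda\sqrt{N_u}$. This sum has mean at most $aN_u\le\sqrt{N_u}$ in absolute value. By the Chernoff and Hoeffding bounds, everything is typical outside a negligible event, uniformly in $\xi$.

For typical data, the inequality $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$ gives

$$\sup_{|z|\le1}|\log\ell_z(Z_u)|\le\eta_u:=3\lambda a\sqrt{N_u}\le3\lambda^{-2}.\tag{8}$$

**Lemma 5** Let $(\tau_u,\xi_u)$ be independent pairs, and let $\mathcal X$ be a sample from $1+\psi+F_\xi$ with $\psi$ fixed. For every set $A$,
$$\mathbb P(\mathcal X\in A\mid\tau)\approx\mathbb P(\mathcal X\in A).$$

#### 6.4.2. The first term

Take the atoms $1+\psi_v$ with independent fair signs, and let $\mathcal G$ be generated by $\mathcal X_0$. The separation is $\delta_0$, which gives (D1). The signs are independent of $\mathcal G$, so $G_s(A)$ has conditional mean $\bar G(A)/2$. Now (7) gives (D2).

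#### 6.4.3. The last term

Take the largest admissible $b\le n^{-2/(k+4)}\lambda^{-3}$ and independent fair signs $\tau_u$. There are two atoms, $1+sF_\tau$ with sign $s=\pm1$. Their distance is of order $b$, which gives (D1).

Let $\mathcal G$ be generated by $\mathcal X_0$ and the query's sign $s_0$. Let $\mathbb P_s$ be the joint law of these variables and a fresh sample $\mathcal X^s$ from the atom of sign $s$.

**Lemma 6** For every event $E$ and both signs,

$$\mathbb P_s(E)\le2\mathbb P_{-s}(E)+\text{negligible}.\tag{9}$$

Apply (9) to the event on which the density of $\mathbb P_s$ exceeds twice that of $\mathbb P_{-s}$. This shows that

$$\mathbb E\sup_A\big\{\mathbb P(\mathcal X^s\in A\mid\mathcal G)-2\mathbb P(\mathcal X^{-s}\in A\mid\mathcal G)\big\}\ \text{ is negligible}.\tag{10}$$

The likelihood of $\mathcal X_0$ factorizes over cells, so the $\tau_u$ remain independent given $\mathcal G$. Lemma 5, applied conditionally, gives $G_s(A)\approx\mathbb P(\mathcal X^s\in A\mid\mathcal G)$. Together with (10), this proves (D2).

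#### 6.4.4. The middle term

In this case $\delta_*\le n^{-1/(k+2)}$. We encode the sign by a weak perturbation of almost all cells. The few remaining cells carry strong random perturbations. They cost little in $L_1$, but they hide the sign from any comparison of two samples from different values of $v$.

Take the largest admissible $b$, and put

$$r=\lceil\lambda\rceil,\qquad\pi=\min\{\delta_0/(a\lambda),\ \lambda^{-2}\},\qquad\theta=\sqrt\pi\,\lambda^{-5}.$$

Let $z_1,\dots,z_r$ be the zeros of the Chebyshev polynomial of degree $r$. Give each cell an independent type $\tau_u$, shared by all atoms. The types $+$ and $-$ each have probability $(1-\pi)/2$. The numbered types $1,\dots,r$ each have probability $\pi/r$.

For each $v\le V$ and $s=\pm1$ there is an atom $1+\psi_v+F_\xi$ of sign $s$. Given the types, the atoms are generated independently as follows.

1. Draw an $r\times r$ stochastic matrix $w$. The variables $3rw_{ij}$, $i\ne j$, are independent, with density proportional to $e^{-\lambda^2|y-1/2|}$ on $[0,1]$. The diagonal makes each row sum to one.
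2. On cells of type $\pm$, set $\xi_u=\pm s\theta$.
3. On each cell of numbered type $i$, independently set $\xi_u=z_j$ with probability $w_{ij}$.

*Property (D1).* With probability at least $1-1/\lambda$, the fraction of numbered cells is at most $\lambda\pi\le1/\lambda$. Atoms of opposite sign are then separated by

$$ca\theta\ge\lambda^{-C}\sqrt{\delta_*n^{-1/(k+2)}}.$$

For atoms of equal sign, the left halves differ by at most $a\lambda\pi\le\delta_0$ in $L_1$. So the ball of radius $\delta$ about atom $(v,s)$ contains every $(v',s)$ with $\|\psi_v-\psi_{v'}\|_1\le\delta/2$. It contains no atom with $\|\psi_v-\psi_{v'}\|_1>\delta$. Thus $\mathfrak A_3$ follows from the doubling property of the $\psi_v$.

*Property (D2).* Let $\mathcal G$ be generated by $\mathcal X_0$, the query's index $(v_0,s_0)$, and its matrix $w_0$. Let $\mathcal X^{v,s}$ be a fresh sample from atom $(v,s)$.

**Lemma 7** Fix $v_0$ and $v\ne v_0$. Let $\mathbb P_s$ be the joint law of $(s_0,w_0,\mathcal X_0,\mathcal X^{v,s})$. Then (9) holds, and hence so does (10).

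The two atoms with $v=v_0$ have total mass $1/V$. The others are independent given $\mathcal G$ and $\tau$. Therefore

$$G_s(A)\approx\frac1{2V}\sum_{v\ne v_0}\mathbb P(\mathcal X^{v,s}\in A\mid\mathcal G,\tau)\approx\frac1{2V}\sum_{v\ne v_0}\mathbb P(\mathcal X^{v,s}\in A\mid\mathcal G).$$

The first step is (7). For the second, the types are independent given $\mathcal G$, because the query's likelihood factorizes once $w_0$ is fixed. The matrix $w$ of atom $(v,s)$ is independent of $(\mathcal G,\tau)$. We may thus apply Lemma 5 for each value of $w$ and then average.

By Lemma 7, the last expressions for $s$ and for $-s$ are related by $\approx$. Their sum is within $1/V$ of $\bar G(A)$. This proves (D2).

#### 6.4.5. Rate for all smoothers

Fix a family $\mathcal S$ of at most $n^\Gamma$ scores. Given a score and the query, call $A$ an *upper set* if each of its members outranks each non-member.

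*Fixing the measure.* Because of the tie-breaking variable, each $x\in(0,1]$ has a $\mathcal G$-measurable upper set $A_x$ with $\bar G(A_x)=x$. Since $x_*\ge n^{-\Gamma-1}$, property (D2) and Markov's inequality give

$$x/C_1\le G_s(A_x)\le C_1x\tag{11}$$

outside a negligible event, for a constant $C_1\ge1$. By a union bound, this holds simultaneously for both signs, all $S\in\mathcal S$, and all powers of two $x\in[x_*,1]$.

Hence some realization of the design has the properties in (D1) and satisfies all of (11) with probability at least $1/2$ over the query. Fix this realization, such a query, and a score $S\in\mathcal S$.

*The ranking mixes the signs.* Call a training input *wrong* if its sign differs from the query's. Consider the powers of two $x$ between $\max(x_*,\lambda^2/M)$ and $1$. By Chernoff's bound, outside a negligible event each $A_x$ contains at most $4C_1Mx$ training samples, of which at least $Mx/(2C_1)$ are wrong.

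For $\max(J,\lambda^3)\le j\le M$, choose $x$ with $4C_1Mx\le j<8C_1Mx$. The top $j$ samples include all those in $A_x$. At least a fraction $1/(16C_1^2)$ of them are therefore wrong.

If $J<\lambda^3$, then $x_*<1/M$, so (11) also applies to the power of two $x\in[1/M,2/M)$. With probability at least

$$M(x/C_1)(1-2C_1x)^{M-1}\ge c,$$

exactly one training sample lies in $A_x$, and it is wrong. That sample has rank one.

In either case, with probability at least $c$, the top $j$ inputs include at least $j\lambda^{-3}$ wrong ones for every $j\ge J$.

*The map.* Let $\Delta_0\ge\lambda^{-C}\varepsilon(\delta_*)$ be the distance between the two sign classes. By (6), we can take $\gamma=\lambda^{-C}R$, with $C$ large enough that

$$2\gamma\le L\Delta_0^\beta,\qquad\gamma\le(jm)^{-1/2}\quad\text{for }j<J.$$

Take $q_\pm$ from Lemma 3, and define

$$f(p)=q_++(q_--q_+)\min\{1,\ \operatorname{dist}(p,\text{positive atoms})/\Delta_0\}.$$

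This map takes values in the convex set $\mathcal O$ and sends atoms of sign $s$ to $q_s$. It satisfies $\mathfrak A_1$, since $\min(1,y)\le y^\beta$. Applying Lemma 3, conditionally on the inputs and their ranking, gives the main result.

**Theorem 8** Assume $\mathfrak A_4$ and let $n$ be large. For every family $\mathcal S$ of at most $n^\Gamma$ scores, there is one pair $(\mathcal P,f)$ satisfying $\mathfrak A_1$–$\mathfrak A_3$ such that

$$\mathbb P\big(\mathcal L(S)\ge(\log n)^{-C}R^\mu\big)\ge c\qquad\text{for every }S\in\mathcal S.$$

With Theorem 4, this shows that the best worst-case risk of a smoother is (2), up to powers of $\log n$.

Since one instance serves for all of $\mathcal S$, the bound also covers a score selected from $\mathcal S$ using independent validation data or knowledge of $(\mathcal P,f)$.

### 6.5. Other Metrics, Scores and Estimators

The middle term of (2) is specific to $L_1$. Suppose $\mathfrak A_1$ and $\mathfrak A_3$ use the $L_2$ distance between inputs. The designs of Sections 6.4.2 and 6.4.3 remain valid. For the upper bound, omit the truncation in Section 5. The proof of Lemma 1, with $\mathcal E=\|g_1\|_2^2$, then gives

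$$D\le C(\|p-p'\|_2^2+b_1^2),\qquad\|p-p'\|_2\le C(\sqrt D+b_1).$$

Both arguments go through with $\varepsilon(\delta)=\delta+n^{-2/(k+4)}$ and $h=2C(\delta^2+b_1^2)$.

**Corollary 9** With the $L_2$ input metric, Theorems 4 and 8 hold with the middle term of (2) deleted.

The last term of (2) withstands much larger families of scores. In Section 6.4.3, every $\eta_u$ is at most $\eta=\lambda^Cn^{-\min(k,4)/(2k+8)}$. The restriction to typical data in the proof of Lemma 5 changes all probabilities by at most a deterministic negligible amount.

By Lemma 2 and Markov's inequality, $G_s(A)$ and its conditional mean therefore agree within a factor $2$ and an additive error $x_*/\lambda$, except with probability $n^C2^{-c/\eta}$. The bound (10) already holds for all $A$ at once. So the union bound giving (11) allows exponentially many scores. Taking $J=1$ and $\gamma=\lambda^{-C}n^{-2\beta/(k+4)}$ in Section 6.4.5 proves the following.

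**Corollary 10** Fix $0<c_*<\min(k,4)/(2k+8)$. If $\log|\mathcal S|\le n^{c_*}$, the conclusion of Theorem 8 holds with $n^{-2\beta/(k+4)}$ in place of $R$, for a measure $\mathcal P$ with only two atoms.

Finally, a standard finite-class argument passes this floor. By $\mathfrak A_3$, the support of $\mathcal P$ is covered by $N\le Cn^{d/2}$ balls of radius $n^{-1/2}$. The class $\mathcal I$ has an $n^{-1/2}$-net of log-cardinality at most $Cn^{k/2}$ (Kolmogorov & Tikhomirov, 1959).

Let a *rule* consist of $N$ net points, each labelled by a multiple of $n^{-1/2}$ in $[-2^l,2^l]$. Given a sample, the rule selects one of its points by minimum distance estimation and returns that point's label. The $L_1$ error of this selection is at most three times the best error in the list, plus four times the largest empirical deviation over $N^2$ fixed sets (Devroye & Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality and $\mathfrak A_1$, each coefficient $a_\alpha(f(p_0))$ is thus predicted by some rule with mean squared error at most $C(\lambda/n)^\beta$.

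There are at most $\exp(Cn^{(d+k)/2})$ rules. For each $\alpha$, choose one by least squares against the bounded, unbiased responses $\hat a_{i\alpha}$. By Hoeffding's inequality and a union bound, this adds at most $C(n^{(d+k)/2}/M)^{1/2}$ to the mean squared error. Choosing the cutoff as in (5) gives the following.

**Proposition 11** Under $\mathfrak A_1$–$\mathfrak A_3$, if $M\ge n^{2+(d+k)/2}$, some estimator has risk at most $C(\log n/n)^{\beta\mu/2}$.

## 7. Example

Let $m=n$, as in the synthetic experiment of Oliva et al., and let $M=n^{dy}$ for a fixed $y>0$. Then $j=1$ is optimal in (4) up to a constant. The best smoother has worst-case risk $n^{-\beta\mu\,e(y)}$ up to logarithms, with $e(y)$ as follows.

| Range of $y$ | $e(y)$ |
|---|---|
| $y\le\frac1{k+2}$ | $y$ |
| $\frac1{k+2}\le y\le\frac4{k+4}-\frac1{k+2}$ | $\frac12\big(y+\frac1{k+2}\big)$ |
| $y\ge\frac4{k+4}-\frac1{k+2}$ | $\frac2{k+4}$ |

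For instance, take $k=d=\beta=\sigma^{-1}=1$ and $M=n^3$. The bound (1) is $n^{-1/18}$. Up to logarithms, the best smoother attains $n^{-4/15}$, while Proposition 11 gives $n^{-1/3}$.

## 8. Discussion and Conclusion

For polynomially related $M$ and $n$, we have found how far the estimator of Oliva et al. can be improved by changing its input density estimator, distance, kernel, bandwidth and cutoff. The limit is (2), up to logarithms, and it persists when an oracle tunes the weights and the cutoff. To improve its exponent, an estimator must leave the form (3) or learn its score in a way that Theorem 8 does not cover.

Three questions remain open: the exact logarithmic factors, the rate for superpolynomial $M$, and whether a fixed signed kernel can pass the floor.

## References

Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

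Arias-Castro, E., Pelletier, B., and Saligrama, V. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30, 2018.

Bachoc, F., Béthune, L., González-Sanz, A., and Loubes, J.-M. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.

Canonne, C., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

Gerber, P. R. and Polyanskiy, Y. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.

Ingster, Y. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 1987.

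Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

Kolmogorov, A. N. and Tikhomirov, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Oliva, J. B., Póczos, B., and Schneider, J. Distribution to distribution regression. *ICML*, 2013.

Póczos, B., Rinaldo, A., Singh, A., and Wasserman, L. Distribution-free distribution regression. *AISTATS*, 2013.

Rudin, W. Some theorems on Fourier coefficients. *Proceedings of the AMS*, 10, 1959.

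Szabó, Z., Sriperumbudur, B., Póczos, B., and Gretton, A. Learning theory for distribution regression. *JMLR*, 17, 2016.

Vandaele, R., Kang, B., De Bie, T., and Saeys, Y. The curse revisited: when are distances informative for the ground truth in noisy high-dimensional data? arXiv:2109.10569, 2021.

van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60, 2014.

## Appendix

### Proof of Lemma 1

Let $g=p-p'$, and let $g_0,g_1$ be its averages over cubes of side $b_0,b_1$. Put

$$\mathcal E=\int\min(g_0^2,B|g_0|)+\|g_1-g_0\|_2^2.$$

We have $\|g_1-g_0\|_\infty\le Cb_0$, $\|g_1-g_0\|_1\le2\Delta$ and $\|g-g_1\|_\infty\le Cb_1$. Splitting $\int|g_0|$ according to whether $|g_0|\le B$, we obtain

$$\mathcal E\le CB\Delta,\qquad\Delta\le2\sqrt{\mathcal E}+\mathcal E/B+Cb_1.\tag{12}$$

*Mean.* For one block,

$$\mathbb E[T\mid\hat w]=\langle g_0,[\hat g_0]_B\rangle+\langle g_1-g_0,\hat g_1\rangle.\tag{13}$$

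Densities in $\mathcal I$ are uniformly bounded, and $1/(n'b_0^k)\asymp b_0^2$. By Bernstein's inequality, $\|\hat g_0-g_0\|_\infty\le B/2$ outside a negligible event. Up to negligible errors, $g_0\,\mathbb E[\hat g_0]_B$ therefore equals $g_0^2$ where $|g_0|\le B/2$, and lies between $B|g_0|/2$ and $B|g_0|$ elsewhere. So $\mathcal E/2\le\mathbb ET\le2\mathcal E$, up to negligible errors.

*Variance.* Truncation is 1-Lipschitz, so

$$\mathbb E\operatorname{Var}(T\mid\hat w)\le\frac C{n'}\mathbb E\|\hat w\|_2^2\le\frac C{n'}\Big(\mathcal E+\frac1{n'b_1^k}\Big).$$

The second term of (13) has variance at most $C\mathcal E/n'$. In the first term, the cubes with $|g_0|>2B$ give a bounded contribution that is constant outside a negligible event.

For the other cubes, put $g^*=g_0\mathbf 1\{|g_0|\le2B\}$. Moving one point from $y$ to $y'$ changes their contribution by at most $(|g^*(y)|+|g^*(y')|)/n'$. Since $\|g^*\|_2^2\le2\mathcal E$, the Efron–Stein inequality bounds its variance by $C\mathcal E/n'$. Altogether, $\operatorname{Var}T\le C(\mathcal E/n'+b_1^4)$.

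*Conclusion.* Since $1/n'\le Cb_1^2$, Chebyshev's inequality gives

$$\mathcal E/4-Cb_1^2\le T\le3\mathcal E+Cb_1^2$$

with probability at least $3/4$. The median, and hence $D$, obeys these bounds except with probability $e^{-c\lambda^2}$. Now apply (12). ∎

### Proof of Lemma 2

Start with one pair. Let $F(\tau),H(Z)\ge0$ be bounded with mean one, and put $x=\mathbb E|F-1|$ and $y=\mathbb E|H-1|$. The density assumption gives $|\mathbb E[FH]-1|\le\eta xy\le1/2$. Hence

$$|\log\mathbb E[FH]|\le\eta(x^2+y^2).$$

Pinsker's inequality for Rényi divergences (van Erven & Harremoës, 2014) states that, for $p>0$ with $p\ne1$,

$$\frac1{p-1}\log\mathbb EF^p\ge\frac{\min(p,1)}2\,x^2.$$

Thus $\log\|F\|_{1+4\eta}\ge\eta x^2$ and $\log\|F\|_{1-2\eta}\le-\eta x^2$, and likewise for $H$. By homogeneity, all bounded $F,H\ge0$ satisfy

$$\|F\|_{1-2\eta}\|H\|_{1-2\eta}\le\mathbb E[FH]\le\|F\|_{1+4\eta}\|H\|_{1+4\eta}.$$

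These inequalities extend to independent pairs by the two-function induction (O'Donnell, 2014): apply them to the last pair with the others fixed, and then apply the induction hypothesis to the resulting partial norms.

For an event $E$ determined by $\tau$, put $z=\mathbb P(A)\mathbb P(E)$. Taking indicators gives

$$z^{1/(1-2\eta)}\le\mathbb P(A\cap E)\le z^{1/(1+4\eta)}.$$

For $E=\{G>2\mathbb EG\}$ we also have $\mathbb P(A\cap E)\ge2z$. This forces $z^{1/(1+4\eta)}\le2^{-1/(4\eta)}$, which bounds the first expectation. For $E=\{2G<\mathbb EG\}$ we have $\mathbb P(A\cap E)\le z/2$. This forces $z\le2^{-1/(4\eta)}$, which bounds the second. ∎

### Proof of Lemma 3

*The densities.* Put $t_0=c\gamma^{-\mu}$ and $\mathcal B=\prod_{i=1}^l\{1,\dots,\lfloor t_0^{1/\sigma_i}\rfloor\}$. There are signs $\omega_j$ with $\sup_y|\sum_{j=1}^N\omega_je^{\mathrm ijy}|\le5\sqrt N$ for every $N$ (Rudin, 1959). Let $\omega_\alpha=\prod_i\omega_{\alpha_i}$ and

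$$q_\pm=1\pm\gamma\sum_{\alpha\in\mathcal B}\omega_\alpha\varphi_\alpha.$$

Since $\gamma\sqrt{|\mathcal B|}\asymp\gamma^\mu\to0$, we have $1/2\le q_\pm\le3/2$. The ellipsoid sum is at most $C\gamma^2t_0^{2+\sigma^{-1}}$. This is below $\bar A$ if the constant in $t_0$ is small, so $q_\pm\in\mathcal O$.

*Removing the cutoff.* Let $\mathcal B'$ consist of the $N=\lceil|\mathcal B|/2\rceil\ge n^c$ indices of $\mathcal B$ with the smallest $\kappa_\alpha$. If $\mathcal A_t$ omits an index of $\mathcal B'$, it omits at least $N$ indices of $\mathcal B$, and the loss is at least $\gamma\sqrt N$. Zero weights give loss at least one.

It remains to bound the error on $\mathcal B'$ when all its coefficients are kept and the weights sum to one. By symmetry take $s_0=+1$, and regard $\omega$ as a vector indexed by $\mathcal B'$.

*The noise.* Write the estimated coefficient vector of rank $i$ as $s_i\gamma\omega+\zeta_i/\sqrt m$. The $\zeta_i$ are independent and centered, with covariance between $\frac12I$ and $\frac32I$. The basis is bounded, so $\mathbb E\|\zeta_i\|^4\le CN^2$.

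The Paley–Zygmund inequality gives $\mathbb P(\|\zeta_i\|^2\ge N/4)\ge c$. Use this for $i=1$, and use Chernoff's bound on the number of such indices $i\le j$ when $j\ge\lambda^2$. With probability at least $c$,

$$\sum_{i\le j}\|\zeta_i\|^2/\sqrt i\ge cN\sqrt j/\lambda^2\qquad\text{for all }j\le M.\tag{14}$$

*A separating direction.* Put $e=\sum_{i\le M}\zeta_i/\sqrt i-\omega$. Second moments show that $\|e\|\le\lambda\sqrt N$ and $\langle e,-\omega\rangle\ge N/2$ with probability $1-o(1)$. Also,

$$\langle e,\zeta_i\rangle=\frac{\|\zeta_i\|^2}{\sqrt i}+\Big\langle\zeta_i,\sum_{i'<i}\frac{\zeta_{i'}}{\sqrt{i'}}-\omega\Big\rangle+\Big\langle\zeta_i,\sum_{i'>i}\frac{\zeta_{i'}}{\sqrt{i'}}\Big\rangle.$$

Each of the last two terms forms an orthogonal sequence $U_i$ with $\mathbb EU_i^2\le CN\lambda$. The Rademacher–Menshov inequality states that

$$\mathbb E\max_{j\le j'}\Big(\sum_{i\le j}U_i\Big)^2\le C\log^2(2j')\sum_{i\le j'}\mathbb EU_i^2.$$

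Summing over dyadic ranges gives $\mathbb E\max_jj^{-1}(\sum_{i\le j}U_i)^2\le CN\lambda^4$. With probability $1-o(1)$, all these partial sums are therefore at most $\lambda^3\sqrt{Nj}$ in absolute value. Since $N\ge n^c$, they are dominated by (14).

Let $\vartheta_j$ be the fraction of $s_1,\dots,s_j$ that equal $-1$. The uniform average of the top $j$ outputs has error

$$\Delta_j=-2\gamma\vartheta_j\omega+\frac1{j\sqrt m}\sum_{i\le j}\zeta_i.$$

On the events above, the hypothesis of the lemma gives, for every $j$,

$$\langle e,\Delta_j\rangle\ge\gamma\vartheta_jN+\frac{cN}{\lambda^2\sqrt{jm}}\ge\gamma N\lambda^{-3}.$$

Every nonincreasing probability vector $W$ is a convex combination of these uniform weights. Its error obeys the same linear inequality, and so has norm at least $\gamma\sqrt N\lambda^{-4}\ge c\lambda^{-4}\gamma^\mu$. ∎

### Proof of Lemma 5

Fix a typical skeleton and the tie-breaking variable. Both are independent of $\tau$. Given $\tau$, the $Z_u$ are independent, and the density of $Z_u$ is a mixture of the $\ell_z$ that depends only on $\tau_u$.

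Restrict each such density to typical $Z_u$ and renormalize. This changes every probability negligibly, uniformly in $\tau$. By (8), the new densities for any two values of $\tau_u$ have ratio within $1\pm C\eta_u$. So Lemma 2 applies with $\eta=C\max_u\eta_u\le C\lambda^{-2}$, and its bound is negligible.

Finally, average over the skeleton and the tie-breaking variable, using convexity of the positive part. Atypical skeletons have negligible probability, which does not depend on $\tau$. ∎

### Proof of Lemma 6

Primes refer to the fresh sample. The joint law of $s_0$ and the two skeletons does not depend on $s$.

Given a typical query skeleton, $\sum_uN_uN_u'$ is a sum of $n$ independent terms in $[0,\bar N]$, with total mean at most $n^2b^k$. By Chernoff's bound it is at most $6n^2b^k+\lambda^2\bar N$ outside a negligible event. We may therefore fix $s_0$ and typical skeletons for which

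$$\sum_u(\eta_u\eta_u')^2\le C\lambda^4a^4(n^2b^k+\lambda^2\bar N)\le\lambda^{-3}.$$

In one cell, write $\ell_{\pm1}=\bar\ell(1\pm y)$. For typical data, $|y|\le\eta_u$ by (8). Under $\mathbb P_s$, the pairs $(Z_u,Z_u')$ are independent, with densities $\bar\ell\bar\ell'(1+s_0s\,yy')$. The log-likelihood ratio against $\mathbb P_{-s}$ is the sum of the terms

$$\Lambda_u=\log\frac{1+s_0s\,yy'}{1-s_0s\,yy'}.$$

Replace $\Lambda_u$ by zero when $Z_u$ or $Z_u'$ is atypical. This changes the sum only with negligible probability, and now $|\Lambda_u|\le3\eta_u\eta_u'$.

Reflecting the points of $Z_u$ preserves $\bar\ell$ and typicality, and it reverses the sign of $y$. Hence $\int\bar\ell\bar\ell'\Lambda_u=0$, which gives $\mathbb E_s\Lambda_u\le3(\eta_u\eta_u')^2$. By Hoeffding's inequality, $\mathbb P_s(\sum_u\Lambda_u>\log2)\le e^{-c\lambda^3}$. This implies (9). ∎

### Proof of Lemma 7

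We show that reversing the sign can be undone by a small translation of the matrix $w$ of the fresh atom.

Fix $s_0$, $w_0$, $w$ and two typical skeletons. The laws of these variables do not depend on $s$. The pairs $(Z_u,Z_u')$ are independent, with densities

$$\frac{1-\pi}2\big(\ell_{s_0\theta}\ell'_{s\theta}+\ell_{-s_0\theta}\ell'_{-s\theta}\big)+\frac\pi r\sum_{i,j}(w_0^\top w)_{ij}\,\ell_{z_i}\ell'_{z_j}.\tag{15}$$

*Interpolation.* In terms of the Chebyshev polynomials $\mathsf T_i$, the Lagrange polynomials for the nodes $z_j$ are

$$\Pi_j(z)=\frac1r\Big(1+2\sum_{i=1}^{r-1}\mathsf T_i(z_j)\mathsf T_i(z)\Big).$$

Put $h_j=\Pi_j(\theta)-\Pi_j(-\theta)$. Then $\sum_jh_j=0$. Since $|\mathsf T_i'|\le2i$ on $[-\frac12,\frac12]$, we also have $\sum_j|h_j|\le4r^2\theta\le1$. The quantity $\theta^i-(-\theta)^i-\sum_jh_jz_j^i$ vanishes for $i<r$ and has absolute value at most $3$ for every $i$.

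Expand $\ell_z$ in powers of $z$. The products of $\phi$ over distinct subsets of the points are orthogonal and have norm at most one. Hence

$$\Big\|\ell_\theta-\ell_{-\theta}-\sum_jh_j\ell_{z_j}\Big\|_1\le3\Big(\sum_{i\ge r}(N_ua^2)^i\Big)^{1/2}\le6\lambda^{-3r},\tag{16}$$

which is negligible.

*Translation.* Each row of $I-w_0$ has absolute sum at most $2/3$. By the Neumann series, $(w_0^\top)^{-1}$ has $\ell_1$ operator norm at most $3$. Define

$$H=s_0s\,\frac{r(1-\pi)}{2\pi}\,(w_0^\top)^{-1}hh^\top.$$

This matrix does not depend on $w$. Its rows sum to zero, and $\sum_{i,j}|H_{ij}|\le24r^5\lambda^{-10}$.

Replacing $(s,w)$ by $(-s,w+H)$ changes (15) by

$$s_0s\,\frac{1-\pi}2\Big[\Big(\sum_ih_i\ell_{z_i}\Big)\Big(\sum_jh_j\ell'_{z_j}\Big)-(\ell_\theta-\ell_{-\theta})(\ell'_\theta-\ell'_{-\theta})\Big].$$

By (16), this has negligible $L_1$ norm, even after summing over the polynomially many cells.

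Except with probability $r^2e^{-\lambda^2/4}$, all off-diagonal variables $3rw_{ij}$ lie in $[1/4,3/4]$. In that case $w+H$ lies in the support of the law of $w$. The conditional laws of the two samples under $(s,w)$ and under $(-s,w+H)$ then differ negligibly in total variation. Moreover, the density of the matrix at $w$ is at most

$$\exp\big(\lambda^2\cdot3r\cdot24r^5\lambda^{-10}\big)\le2$$

times its density at $w+H$. Integrate over $w$, change variables by this translation, and then integrate over $s_0$, $w_0$ and the skeletons. This gives (9). ∎
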